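# Freshness–Latency Limits of a Roadside Cache: A Constant-Factor Law and an Exact Critical Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound how far the freshness and latency of a roadside cache can be improved when cache updates and unicast deliveries share one channel. The model is that of Zhang et al., with Poisson requests and exponential transmission times. The bounds cover all causal schemes that run at most one update and one delivery at a time and abandon neither. Let $h$ be the mean time of one update plus one delivery.

First, for age of information (AoI) requirements of at least $h$, one explicit inequality describes the achievable AoI–latency pairs within a constant factor. The factor depends only on the ratio of the two link rates, and not on the number of items $S$, their popularity, or the load. Second, at the critical load $1/h$ and a fixed AoI requirement of at least $3h$, the optimal latency is $\Theta(S^{(1-\theta)/(2-\theta)})$ for Zipf exponents $\theta\in[0,1)$, $\theta\ne1/2$. The published formulas for the request adaptive scheme give $\Omega(S^{1-\theta})$. Third, for uniform popularity and loads within $O(S^{-1/2})$ of $1/h$, we find the exact trade-off as $S\to\infty$ in terms of parabolic cylinder functions. It is attained by refreshing windows that grow with the backlog.

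## 1 Introduction

Vehicles need context information that changes quickly, such as parking availability and road congestion. A roadside unit (RSU) can cache this information, but every cache update takes channel time away from deliveries. Zhang et al. [1] studied this conflict and proposed two schemes. The RSU centric (RSUC) scheme reserves bandwidth for round-robin updates. The request adaptive (ReA) scheme updates an item with some probability when it is requested. Their baseline updates on every request and saturates at the load $1/h$, which we call the *critical load*.

The parameters of both schemes are optimized in [1], which leaves open how much better another scheme could be. In this work, we compare against all schemes. The question is most delicate near the critical load. There, saving a vanishing fraction of the updates changes the order of the latency, so a lower bound must account for queue fluctuations as well as average bandwidth.

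The main contributions are as follows:

- For every catalog, popularity law and stable load, the achievable region with AoI requirement at least $h$ is determined within a factor depending only on the link rate ratio (Theorems 1 and 2).
- At the critical load, the order of the optimal latency is determined for Zipf exponents $\theta\in[0,1)\setminus\{1/2\}$ and AoI requirements between $3h$ and $Sh$ (Corollary 2).
- For uniform popularity and fixed link rates, the exact limiting trade-off is derived for loads within $O(S^{-1/2})$ of the critical load (Theorem 3).

Section 2 discusses earlier work, and Section 3 gives the model and two schemes. Section 4 proves the constant-factor law. Section 5 solves the critical window. Section 6 gives examples, and Section 7 concludes.

## 2 Literature Review

### 2.1 Freshness-Aware Edge Caching

Following [1], Zhang et al. [2] proposed to update a requested item when its age exceeds a fixed refreshing window. They analyzed this first-come-first-served (FCFS) scheme approximately. Li et al. [3] obtained an $O(1/V)$ versus $O(V)$ AoI–delay guarantee in a slotted model, where $V$ is a tuning parameter. Neither work determines how the optimum over all schemes depends on the catalog.

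Koley and Singh [4] allow requests to wait for a later fetch. For one item with ageing, waiting and fetching costs, they prove that it is optimal to serve from the cache up to an age threshold and then collect a fixed number of requests. Our static scheme uses their rule for each item. Their transmissions take no time, so the shared transmission queue studied here does not arise.

### 2.2 Cost–Delay Trade-offs in Queues

The fluctuation bound in Theorem 1 is in the spirit of Berry and Gallager [5]. Lemma 1 uses the classical comparison of arrival and time averages; see Niu [6].

The limit behind Theorem 3 is a drift control problem for a reflected Ornstein–Uhlenbeck process. That process arises in queues with reneging [7], and related control problems are solved in [8], [9]. Linearizing a Riccati equation is also classical. Our contribution in Section 5 is to prove that the caching problem, over all schemes, has this limit.

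## 3 Network Model and Service Schemes

### 3.1 General Schemes

Requests for items $s=1,\dots,S$ arrive as independent Poisson processes of rates $\lambda_s>0$, with $\Lambda=\sum_s\lambda_s$. Each request needs its own delivery. At full bandwidth, updates and deliveries take exponential times of rates $\nu=R_{\rm UL}$ and $\mu=R_{\rm DL}$. These times, called *works*, are independent and not known in advance. Put
$$h=\frac1\mu+\frac1\nu,\qquad \kappa=\mu h,\qquad \rho=\frac\Lambda\mu<1 .$$

A *scheme* is any causal, possibly randomized, rule with at most one update and one delivery in progress. It may divide the bandwidth between them arbitrarily over time. A transmission with bandwidth fraction $\beta$ completes at intensity $\beta\nu$ or $\beta\mu$. The scheme may idle, prefetch, reorder requests and suspend transmissions, but it may not abandon a transmission. All schemes of [1], [2] are included.

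A version is generated when its update starts. A delivery carries a version whose update was completed before the delivery started. Its AoI is the time from generation to the end of delivery. The system starts with no requests and an empty cache.

For a horizon $T$, write
$$\langle Y\rangle=\frac1T\,\mathbb E\int_0^TY(t)\,dt,\qquad \Big[\sum_jY_j\Big]=\frac1T\,\mathbb E\sum_{\text{events }j\text{ up to }T}Y_j .$$
The *rate* of a class of events is $[\sum_j1]$. With $Q(t)$ the number of pending requests, the average AoI and latency are
$$\bar A=\limsup_{T\to\infty}\frac1\Lambda\Big[\sum_{\rm deliveries}{\rm AoI}_j\Big],\qquad \bar D=\limsup_{T\to\infty}\frac{\langle Q\rangle}\Lambda .$$
Let $D^*(A)$ be the infimum of $\bar D$ over schemes with $\bar A\le A$.

If $\bar D<\infty$, then $\mathbb EQ(T)=O(\sqrt T)$. Indeed, $\mathbb EQ$ decreases at rate at most $\mu$, so $\int_T^{2T}\mathbb EQ\ge(\mathbb EQ(T))^2/(2\mu)$.

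A pending request is *uncovered* until an update of its item completes, which *covers* it. It is *early* if it is delivered while uncovered. For request $j$, let $\alpha_j$ be the time from the last completed update of its item to its arrival, with $\alpha_j=\infty$ if there is none.

### 3.2 Static Threshold Scheme

The static threshold (ST) scheme has a real parameter $x_s\ge0$ and an integer parameter $y_s\ge0$ for each item. It releases transmissions into one FCFS queue served at full bandwidth.

Requests for item $s$ are held until $y_s+1$ have accumulated. At that *trigger*, the scheme releases an update of $s$ followed by their deliveries. For the next $x_s/\lambda_s$ time units, requests for $s$ are released on arrival. Holding then resumes.

Each item's cycle is started in its stationary state, using dummy held requests, and each item is loaded once at time zero. This finite initial work does not affect the averages.

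### 3.3 Backlog-Adaptive Scheme

In the backlog-adaptive (BA) scheme, an item is *open* if requests are waiting for its update. Let $K$ be the number of open items, and let $X=Q/\mu+K/\nu$ be the backlog. The scheme uses a window function $W$.

A request for an open item waits with the others. A request for any other item is a *hit* if $\alpha_j<W(X)$, with $X$ taken just before the arrival. A hit is deliverable at once. Otherwise, the request opens its item and waits. A completed update closes its item and makes the waiting requests deliverable.

The RSU sends one transmission at a time at full bandwidth. When free, it starts a delivery if one is possible. Otherwise it updates an open item with the most waiting requests, and it idles only if $Q=0$.

## 4 Freshness and Latency Analysis

Define the spare bandwidth available under budgets $A$ and $D$ by
$$\text{(P1)}\qquad \sigma(A,D)=\max_{x_s,y_s\ge0}\ \ 1-\rho-\frac1\nu\sum_s\frac{\lambda_s}{1+x_s+y_s}$$
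$$\text{s.t.}\quad \sum_s\frac{x_s^2}{1+x_s}\le\Lambda A,\qquad \sum_sy_s\le\Lambda D,\qquad \sum_s\lambda_s(x_s+y_s)\le\mu\Lambda A ,$$
where all variables are real. This section shows that, up to constant factors in $A\ge h$ and $D$, a pair $(A,D)$ is achievable exactly when $D\,\sigma(A,D)\ge h$.

### 4.1 General Scheme Analysis

**Theorem 1.** If a scheme has $\bar A\le A<\infty$ and $\bar D\le D<\infty$, then
$$\sigma(32A,16D)\ge\frac1{48\kappa\mu D}.$$

*Proof.* Deliveries have limiting rate $\Lambda$ and intensity at most $\mu Q$, so $D\ge1/\mu$. If $\Lambda h<1/2$, the choice $x=y=0$ gives $\sigma\ge1/2$ and proves the claim. Assume $\Lambda h\ge1/2$.

*Step 1: the cost of saving updates.* Let $T\to\infty$ along a sequence on which all averages below converge. For item $s$, define the following rates:

- $f_s$, of completed updates;
- $g_s\le f_s$, of updates that cover at least one request;
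- $e_s$, of early deliveries;
- $k_s=[\sum(n-1)^+]$, where $n$ is the number of requests covered by an update.

Then $\lambda_s=e_s+g_s+k_s$. The bandwidth constraint gives
$$\sigma_0:=1-\rho-\sum_sf_s/\nu\ge0 .$$
Let $\mathcal A_s$ be the total AoI per unit time of item $s$, and let $Q_s$ count its pending requests. Thus $\sum_s\mathcal A_s\le\Lambda A$ and $\sum_s\langle Q_s\rangle\le\Lambda D$.

Arrivals have intensity $\lambda_s$, so $[\sum_j(\tau-\alpha_j)^+]\le\lambda_sf_s\tau^2/2$ for every $\tau>0$. An early request has AoI at least $\alpha_j\ge\tau-(\tau-\alpha_j)^+$. Hence
$$\mathcal A_s\ge\tau e_s-\lambda_sf_s\tau^2/2 .$$
Apply the same argument to all delivery completions, whose intensity is at most $\mu$. This gives $\mathcal A_s\ge\tau\lambda_s-\mu f_s\tau^2/2$, and in particular $f_s>0$.

Among the $n$ requests covered by one update, the $i$th found at least $i-1$ pending on arrival. Therefore $\lambda_s\langle Q_s\rangle\ge[\sum n(n-1)/2]$. Optimizing over $\tau$ and using Jensen's inequality, we obtain
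$$\mathcal A_s\ge\frac{e_s^2}{2\lambda_sf_s},\qquad \mathcal A_s\ge\frac{\lambda_s^2}{2\mu f_s},\qquad \langle Q_s\rangle\ge\frac{k_s(k_s+f_s)}{2\lambda_sf_s}.\tag{1}$$

Put $z_s=(e_s+k_s)/f_s$, so that $z_s\le\lambda_s/f_s\le1+z_s$.

- If $e_s\ge k_s$, set $(x_s,y_s)=(2z_s,0)$. By (1), $\mathcal A_s\ge z_s^2/(8(1+z_s))$, so $x_s^2/(1+x_s)\le32\mathcal A_s$.
- Otherwise set $(x_s,y_s)=(0,2z_s)$. By (1), $\langle Q_s\rangle\ge z_s/8$, so $y_s\le16\langle Q_s\rangle$.

In both cases $\lambda_s(x_s+y_s)\le4\mu\mathcal A_s$. The point is therefore feasible for the budgets $(32A,16D)$.

Let $w_s=\max\{1-g_s/f_s,\ z_s\}$. Then
$$f_s-\frac{\lambda_s}{1+2z_s}=f_s\frac{1-g_s/f_s+z_s}{1+2z_s}\ge\frac{f_sw_s}{1+2w_s}\ge\frac{f_s\min(1,w_s)}3 .$$
Consequently,
$$\sigma(32A,16D)\ge\frac\Delta3,\qquad \Delta:=\sigma_0+\frac1\nu\sum_sf_s\min(1,w_s).\tag{2}$$

*Step 2: fluctuations bound $\Delta$ from below.* Let $C=\{s:w_s\le1\}$ and $\Lambda_C=\sum_{s\in C}\lambda_s$. Since $(f_s-\lambda_s)^++f_sz_s=f_sw_s$,
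$$\Big(1-\rho-\frac{\Lambda_C}\nu\Big)^++\frac1\nu\sum_{s\in C}f_sz_s\le\Delta.\tag{3}$$

Let $Z$ be $Q/\mu$ plus $1/\nu$ times the number of uncovered requests for items in $C$. Then $0\le Z\le hQ$. Arrivals raise $Z$ by at least $1/\mu$ each, at total mean rate $\rho+\Lambda_C/\nu$.

A delivery lowers $Z$ by $1/\mu$, plus $1/\nu$ if it is early and in $C$. An update lowers $Z$ by at most $1/\nu$, plus $(n-1)^+/\nu$ if it is in $C$. The first parts of these decreases have total conditional mean rate at most $1$. The additional parts have average rate $\sum_Cf_sz_s/\nu$.

Set $B=1/\mu+2h\Lambda D\le4h\Lambda D$ and $\varphi(z)=\int_0^z\min(t,B)\,dt$. By convexity, a jump $\delta$ changes $\varphi(Z)$ by at least $\varphi'(Z)\delta$. An arrival with $Z\le2h\Lambda D$ adds at least $1/(2\mu^2)$ more. Also $\mathbb E\varphi(Z(T))=o(T)$. Using $0\le\varphi'\le B$ and (3), we get
$$0\ge-B\Delta+\frac\Lambda{2\mu^2}\big\langle\mathbf 1\{Z\le2h\Lambda D\}\big\rangle .$$
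The last average is at least $1/2$ by Markov's inequality. Hence $\Delta\ge1/(16\kappa\mu D)$, and (2) completes the proof. ∎

### 4.2 Static Threshold Scheme Analysis

**Lemma 1.** Consider finitely many independent stationary renewal streams of total rate $F$. Suppose each stream's gap is a nonnegative constant plus an Erlang variable. Give the jobs independent exponential works of rate $\nu$, and serve them at speed $F/\nu+\varepsilon$ with $\varepsilon>0$. The stationary workload satisfies $\mathbb EZ\le F/(\nu^2\varepsilon)$.

*Proof.* We have
$$Z=\sup_{t\ge0}\{\text{work arriving in }(-t,0]-(F/\nu+\varepsilon)t\},$$
and its moments are finite by Chernoff bounds. Moving all points of one stream into the past cannot increase $Z$.

Just before an arrival of stream $s$, the other streams are stationary. The previous point of $s$ is one full gap away, instead of one stationary age away. The gaps have increasing failure rate, so a full gap is stochastically larger than the stationary age. Arrivals therefore see mean workload at most $\mathbb EZ$. Balancing the increase and decrease of $Z^2$ gives
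$$2(F/\nu+\varepsilon)\,\mathbb EZ\le F\,(2\,\mathbb EZ/\nu+2/\nu^2),$$
which is the claim. ∎

**Theorem 2.** If $\sigma=\sigma(A,D)>0$, then some ST scheme has
$$\bar A\le2A+2h,\qquad \bar D\le2D+3\kappa h/\sigma .$$

*Proof.* First take any ST parameters. Put $m_s=1+x_s+y_s$ and $Y=\sum_sy_s$. Suppose that $\sigma'=1-\rho-\sum_s\lambda_s/(\nu m_s)>0$. We claim that
$$\bar D\le\frac Y\Lambda+\frac{\kappa h}{\sigma'},\qquad \bar A\le h+\frac1\Lambda\sum_s\Big(\frac{x_s^2}{1+x_s}+\frac{\lambda_s(x_s+y_s)}\mu\Big).\tag{4}$$

*Latency.* Let $\Pi(t)$ count arrivals, and let $H(t)\le Y$ count held requests. Index the delivery works $\xi_k$ in order of release, so that the last index released by time $t$ is $\Pi(t)-H(t)$. Extend the sequence independently to all integers $k$. The delivery work released in $(t',t]$ is at most
$$\sum_{k=\Pi(t')-Y+1}^{\Pi(t)-Y}\xi_k+\sum_{k=\Pi(t)-Y+1}^{\Pi(t)-H(t)}\xi_k .$$
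The first sum is an increment of a compound Poisson process. The second does not depend on $t'$ and has mean $(Y-\mathbb EH(t))/\mu$.

The triggers form renewal streams as in Lemma 1, of total rate at most $\Lambda$. Apply the lemma to the updates with $\varepsilon=\sigma'/(\nu h)$. Apply it to the compound Poisson process with $\mu$ in place of $\nu$ and $\varepsilon=\sigma'/(\mu h)$. The two speeds sum to $1$, so the mean workload of the FCFS queue is at most
$$(Y-\mathbb EH(t))/\mu+\Lambda h^2/\sigma'+o(1).$$
Each queued delivery has mean residual work $1/\mu$. Thus $\mathbb EQ(t)\le Y+\mu\Lambda h^2/\sigma'+o(1)$, as claimed.

*AoI.* Consider a delivery released $t$ time units after its trigger. Its AoI is at most $t$ plus the work of all jobs from its update to itself. By independence and stationarity, other items contribute mean work at most $t$. The values of $t$ in one cycle have expected sum $x_s^2/(2\lambda_s)$.

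A cycle contains $M=y_s+1+{\rm Poisson}(x_s)$ deliveries. The item's own work contributes
$$\mathbb E\Big(\frac M\nu+\frac{M(M+1)}{2\mu}\Big)=\frac{m_s}\nu+\frac{m_s^2+m_s+x_s}{2\mu}\le m_s\Big(h+\frac{x_s+y_s}\mu\Big).$$
Cycles occur at rate $\lambda_s/m_s$, which proves (4).

*Rounding.* If $\Lambda h<1/2$, use $x=y=0$ in (4). Otherwise take an optimizer of (P1), and round each $y_s\ge1$ upward.

For an item with $y_s<1$, let $b_s=\lambda_s/((1+x_s)(2+x_s))$. This is the update rate saved by raising its $y$ parameter from $0$ to $1$. The fractional value $y_s$ saves at most $\min(2y_s,1)\,b_s$. Among these items, give the value $1$ to the $\lceil\sum\min(2y_s,1)\rceil$ with the largest $b_s$, and $0$ to the rest. The total saving does not decrease.

Now $\sigma'\ge\sigma$ and $Y\le2\Lambda D+1$, and no $y_s$ has increased by more than $1$. Since $1/\Lambda\le2h$, the theorem follows from (4). ∎

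**Corollary 1.** If some scheme has $\bar A\le A$ and $\bar D\le D$, where $A\ge h$, then an ST scheme has $\bar A\le66A$ and $\bar D\le(32+144\kappa^3)D$.

The constants have not been optimized. They show that, for a given link rate ratio, prefetching, bandwidth splitting and queue feedback can gain only a bounded factor over ST.

### 4.3 Zipf Popularity at the Critical Load

**Corollary 2.** Let $\Lambda h=1$ and $\lambda_s\propto s^{-\theta}$, where $\theta\in[0,1)$ and $\theta\ne1/2$. Put $\omega=\min(1/2,1-\theta)$. For $3h\le A\le Sh$,
$$D^*(A)=\Theta\Big(h\min\big\{S^{\frac{1-\theta}{2-\theta}},\ (Sh/A)^{\omega}\big\}\Big),$$
with constants depending only on $\kappa$ and $\theta$.

*Proof.* Take $h=\Lambda=1$. The objective of (P1) becomes $\nu^{-1}\sum_s\lambda_s(x_s+y_s)/(1+x_s+y_s)$. We show that, for $1/2\le A\le S$ and $1\le D\le S$,
$$\sigma(A,D)=\Theta\big((A/S)^\omega+(D/S)^{1-\theta}\big).\tag{5}$$

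For the upper bound, replace each fraction by $\min(x_s,1)+\min(y_s,1)$. The first $k$ items have total rate $\Theta((k/S)^{1-\theta})$, which bounds the $y$ terms. For the $x$ terms, use $\sum_s\min(x_s,1)^2\le2A$.

- If $\theta<1/2$, apply Cauchy–Schwarz with $\sum_s\lambda_s^2=O(1/S)$.
- If $\theta>1/2$, bound the first $\lceil A\rceil$ items by their total rate. Apply Cauchy–Schwarz to the rest, with $\sum_{s>\lceil A\rceil}\lambda_s^2=O(A^{1-2\theta}S^{2\theta-2})$.

The upper bound remains true for larger $A$ and $D$, because $\sigma\le1$.

For the lower bound, put $y_s=1/4$ on the first $\lceil D\rceil$ items. If $\theta<1/2$, put $x_s=\frac14\sqrt{A/S}$ on all items. Otherwise put $x_s=1/4$ on the first $\lceil A\rceil$ items. All other variables are zero. These points are feasible and prove (5).

By Theorem 1, any achievable $D$ satisfies $D\big((A/S)^\omega+(D/S)^{1-\theta}\big)=\Omega(1)$. This gives the lower bound on $D^*$. For the upper bound, apply Theorem 2 with AoI budget $(A-2)/2$ and with $D$ equal to the stated minimum. ∎

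For $\theta>0$, the trade-off has a plateau. The AoI requirement can be relaxed by a positive power of $S$ before the order of the optimal latency changes.

## 5 Scheme Optimization in the Critical Window

In this section, popularity is uniform, $\mu$ and $\nu$ are fixed, and $S\to\infty$. For a fixed real number $\zeta$, put
$$r=\frac1{\nu h},\qquad v=1-r+r^2,\qquad L=\sqrt{\frac{vS}r},\qquad \Lambda h=1+\zeta\sqrt{\frac{vr}S}.$$
The scaled excess AoI and the scaled latency of a scheme are
$$a=\frac rv\Big(\frac{\bar A}h-1\Big),\qquad d=\frac{\bar D}{hL}.$$
Let $\mathsf D_p$ be the parabolic cylinder function. For $c>0$, let $p$ be the smallest positive root of
$$2p\,\mathsf D_{p-1}(c-\zeta)=c\,\mathsf D_p(c-\zeta),\tag{6}$$
and define
$$\gamma(c)=2p+\zeta c-\frac{c^2}2,\qquad u(x)=c-2p\,\frac{\mathsf D_{p-1}(x+c-\zeta)}{\mathsf D_p(x+c-\zeta)} .$$

**Theorem 3.** Under these assumptions, the following hold.

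1. For every $c>0$, the infimum of $a+cd$ over all schemes tends to $\gamma(c)$. The BA scheme with $W(X)=hL\,u(X/(hL))$ attains this limit.
2. For every fixed $A>h$, with $a_0=(r/v)(A/h-1)$,
$$\lim_{S\to\infty}\frac{D^*(A)}{hL}=G(a_0):=\sup_{c>0}\frac{\gamma(c)-a_0}c .$$

The two parts correspond to the elastic and strict AoI requirements of [1]. The proof occupies the rest of this section.

We take $h=1$, so that $1/\nu=r$ and $1/\mu=1-r$. We write $\lambda=\Lambda/S$, $\ell=cL$ and $x=X/L$. Constants may depend on $r$, $\zeta$ and $c$.

### 5.1 The Optimal Window Function

**Lemma 2.** The root $p$ exists. On $[0,\infty)$, the function $u$ increases from $0$ to $c$, and $u'$, $u''$, $u'''$ and $xu''$ are bounded. Moreover,
$$u'+(\zeta-x)u-\tfrac12u^2=\gamma(c)-cx .\tag{7}$$

*Proof.* We use the following facts from [10, §§12.2, 12.8, 12.9]. The function $\psi_p(z)=e^{z^2/4}\mathsf D_p(z)$ solves $\psi''-z\psi'+p\psi=0$. It satisfies $\psi_p'=p\psi_{p-1}$, and $\psi_p(z)\sim z^p$ in a sector around the positive axis. Up to scaling, it is the only solution that is square integrable at $+\infty$ with weight $e^{-z^2/2}$.

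Let $z_0=c-\zeta$. The roots of (6) are thus the eigenvalues of $-\psi''+z\psi'$ on $[z_0,\infty)$ with boundary condition $2\psi'(z_0)=c\psi(z_0)$. This operator is equivalent to a half-line harmonic oscillator, and its quadratic form is positive because $c>0$. By Sturm–Liouville theory, it has a smallest eigenvalue $p>0$, and $\psi=\psi_p$ is positive on $[z_0,\infty)$.

The function $\psi'e^{-z^2/2}$ has derivative $-p\psi e^{-z^2/2}<0$ and tends to zero. Hence $w=2\psi'/\psi$ is positive. It satisfies
$$w'=zw-\tfrac12w^2-2p,\qquad w(z_0)=c,\qquad w(z)\sim2p/z .$$
At a zero of $w'$ we have $w''=w>0$. If $w'$ were nonnegative somewhere, it would therefore stay positive afterwards, contradicting $w\to0$. So $w$ decreases.

Substituting $u(x)=c-w(x+z_0)$ gives (7). Cauchy's estimates in the sector give $w^{(k)}(z)=O(z^{-k-1})$, which proves the derivative bounds. ∎

In particular, $W$ is nondecreasing, Lipschitz uniformly in $S$, and bounded by $\ell$.

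### 5.2 Estimates Common to All Schemes

Call a sequence of schemes *regular* if $\bar A=O(1)$ and $\bar D=O(\sqrt S)$. For each $S$, let $T\ge S^2$ be any horizon large enough that
$$\mathbb EQ(T)\le T/S,\qquad \langle Q\rangle\le\Lambda\bar D+1,\qquad \Big[\sum{\rm AoI}_j\Big]\le\Lambda\bar A+1/S .$$
A class of events is *rare* if its rate is $O(S^{-1/2})$.

A request is *near* if $\alpha_j<\ell$. A delivered request is *stale* if its version's update was completed before it arrived. Let $N(t)$ count near arrivals in $(t-\ell,t]$. Let $U(t,\tau)$ count updates completed in $(t-\tau,t]$.

**Lemma 3.** Under any schemes, near requests are rare and $\langle N^2\rangle=O(1)$. Under regular schemes, stale requests are rare, and
$$\Big[\sum_{\rm not\ stale}{\rm AoI}_j\Big]\ge1-o(1).\tag{8}$$
Under regular schemes, every nonnegative process $X$ also satisfies
$$\lambda\Big\langle\int_0^{W(X)}U(t,\tau)\,d\tau\Big\rangle=\frac v{2r}\langle u(x)^2\rangle+o(1).\tag{9}$$

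*Proof.* Near arrivals have intensity at most $\lambda U(t,\ell)$, and $U(t,\ell)$ is dominated by a Poisson variable of mean $\nu\ell$. So they are rare. Their compensator over an interval of length $\ell$ has second moment $O(1)$, and hence $\mathbb EN(t)^2=O(1)$.

A stale request is either near or has AoI at least $\ell$, so stale requests are rare. Requests that find another request for the same item pending have rate at most $\lambda\langle Q\rangle$ and are also rare.

Call every other request delivered by $T$ *ordinary*. An ordinary request receives a version completed while it was pending. Ordinary requests for one item have disjoint pending periods, so they receive distinct versions. Pair each with its update.

The pairs have rate $1+O(S^{-1/2})$. The bandwidth constraint bounds the update rate by $1+O(S^{-1/2})$. Unpaired updates and deliveries are therefore rare.

The AoI of a pair is at least its update work $\eta$ plus its delivery work $\xi$. Fix $M>0$. Wald's identity, applied through the first update not completed by $T$, gives
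$$\Big[\sum_{\rm updates}\min(\eta,M)\Big]\ge\mathbb E\min(\eta,M)-o(1).$$
The same holds for deliveries. Removing unpaired transmissions costs $O(M/\sqrt S)$. Letting $S\to\infty$ and then $M\to\infty$ proves (8).

For (9), fix $\tau\le\ell$, write $U=U(t,\tau)$, and let $U'$ count deliveries in the same interval. The quantity $rU+(1-r)U'$ is at most $\tau$ plus a martingale increment of variance $O(\ell)$. The difference $U-U'$ is at most the sum of two counts:

- unpaired updates in the interval, with time average $O(\ell/\sqrt S)=O(1)$;
- pairs whose update is completed by $t$ but whose delivery is not, with time average at most $[\sum{\rm AoI}_j]=O(1)$.

Hence $\langle(U-\tau)^+\rangle=O(S^{1/4})$. The update rate also gives $\langle U\rangle=\tau+O(1)$. Thus $\langle|U-\tau|\rangle=O(S^{1/4})$, uniformly in $\tau\le\ell$.

Replacing $U$ by $\tau$ in (9) costs $O(\lambda\ell S^{1/4})=o(1)$. Finally, $\lambda L^2\to v/r$. ∎

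The next lemma applies to any causal way of marking items as open that obeys these rules:

- An arrival opens its item. If the item is already open, the arrival is a *merge*.
- A completed update closes its item.
- An item may also be closed at one of its arrivals or deliveries. This is a *waiver*.
- Every open item has a pending request.

Let $K$ count open items and put $X=(1-r)Q+rK$, so that $K\le X\le Q$. Let $\beta_D$ be the bandwidth used for delivery and $\beta_U$ the bandwidth used to update an open item. Put $I=1-\beta_D-\beta_U$. In sums over events, $X$ is taken just before the event.

**Lemma 4.** For regular schemes with rare waivers, $\langle I\rangle=O(S^{-1/2})$ and
$$\Big[\sum_{\rm waivers}W(X)\Big]=\frac vr\Big\langle u'(x)+\Big(\zeta-\frac KL\Big)u(x)\Big\rangle+\frac{\langle W(X)I\rangle}r+o(1).\tag{10}$$

*Proof.* The process $X$ has three *basic* jumps:

| Event | Jump | Intensity |
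|---|---|---|
| Arrival | $+1$ | $\Lambda$ |
| Delivery | $-(1-r)$ | $\beta_D/(1-r)$ |
| Update of an open item | $-r$ | $\beta_U/r$ |

Their total drift is $\Lambda-1+I$. Each merge or waiver adds a further jump $-r$. Merges have intensity $\lambda K$ and are rare. Since $\mathbb EX(T)\le T/S$, the balance of $X$ gives $\langle I\rangle=O(S^{-1/2})$.

Let $\varphi(X)=r^{-1}\int_0^XW$. Its derivatives of orders one to four are $O(\sqrt S)$, $O(1)$, $O(S^{-1/2})$ and $O(1/S)$. By Lemma 2, $K\varphi'''(X)$ is bounded.

Each further jump changes $\varphi(X)$ by $-W(X)+O(1)$. Taylor expansion of the basic jumps, with $\mathbb E\varphi(X(T))/T=o(1)$, gives
$$\Big[\sum_{\rm waivers}W(X)\Big]=\big\langle\varphi'(X)(\Lambda-1+I-r\lambda K)\big\rangle+\tfrac12\big\langle\varphi''(X)\big(1+(1-r)\beta_D+r\beta_U\big)\big\rangle+o(1).$$

To evaluate the second average, consider $K\varphi''(X)$. A basic jump $(\delta K,\delta X)$ changes it by
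$$\varphi''(X)\,\delta K+K\varphi'''(X)\,\delta X+O(K/S+S^{-1/2}).$$
The middle term contributes $O(|\Lambda-1|+\langle I\rangle)=o(1)$ on average, and the remainder also contributes $o(1)$. The further jumps are rare and change the function by $O(1)$. Its balance therefore gives
$$\langle\varphi''(X)(\Lambda-\beta_U/r)\rangle=o(1).$$
Thus $\langle\varphi''\beta_U\rangle=r\langle\varphi''\rangle+o(1)$ and $\langle\varphi''\beta_D\rangle=(1-r)\langle\varphi''\rangle+o(1)$. The second-order term equals $v\langle\varphi''\rangle+o(1)$. Substituting $\varphi'=Lu/r$, $\varphi''=u'/r$ and $\Lambda-1=\zeta rL/S$ proves (10). ∎

### 5.3 Lower Bound under Elastic AoI Requirements

A sequence with $a+cd$ bounded above is regular, so it suffices to consider regular schemes. Mark an item open when it has an uncovered request. Waivers are then early deliveries. They are stale, and hence rare.

For a near request arriving at time $t_j$, put
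$$R_j=\sup_{t_j\le t\le\min(t_j+\ell,T)}\big(X(t)-X(t_j-)\big)^+ .$$
Only basic jumps can increase $X$. Thus $R_j$ is at most $O(1)$, plus the maximum of a martingale over a time $\ell$, plus the integral of $I$ over that time. By Doob's inequality, the martingale term has conditional mean $O(\sqrt\ell)$. Lemmas 3 and 4 and Cauchy–Schwarz give
$$\Big[\sum_{\rm near}R_j\Big]\le O(S^{-1/4})+\langle NI\rangle\le O(S^{-1/4})+\sqrt{\langle N^2\rangle\langle I\rangle}=o(1).$$

Consider a waiver at time $t$, caused by request $j$. Its AoI is at least $\alpha_j+t-t_j$. If the AoI is at least $\ell$, then $W(X(t-))\le{\rm AoI}_j$. Otherwise $j$ is near and $t-t_j<\ell$, so
$$W(X(t-))\le{\rm AoI}_j+\big(W(X(t_j-))-\alpha_j\big)^++O(R_j).$$
Each item is requested at intensity $\lambda$. The middle term, summed over all arrivals, therefore has average at most the left side of (9). By (8), the AoI of waivers has average at most $\bar A-1+o(1)$. Hence
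$$\Big[\sum_{\rm waivers}W(X)\Big]\le\bar A-1+\frac v{2r}\langle u^2\rangle+o(1).$$

In (10), use $K/L\le x$, $u\ge0$ and $I\ge0$. With (7), this yields $\gamma(c)-c\langle x\rangle\le a+o(1)$. Since $X\le Q$, we conclude that
$$a+cd\ge\gamma(c)-o(1).$$

### 5.4 Backlog-Adaptive Scheme Analysis

Under BA, regard a hit as opening its item and closing it at once. The waivers are then exactly the hits. They are near, and hence rare.

*Backlog.* Call a request *urgent* if it is deliverable, or if it waits for an item that is being updated or has at least two waiting requests. Let $P$ count urgent requests. Let $V$ be $(1-r)P$ plus $r$ times the number of items with urgent waiting requests. Then $V\le X\le V+K$.

While $V>0$, completions lower $V$ at mean rate $1$. A hit adds $1-r$, and a merge adds at most $2$. The only other increase is from $0$ to $1$, when an update starts for a lone waiting request. Apart from these restarts, for large $S$ the drift of $V$ while positive is at most
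$$-1+\Lambda(1-r)+2\lambda K\le-r/2+4K/S .$$

Put $J=\langle X^3K\rangle/S^2$, which is finite for finite $T$. The balance of $V^{n+1}$, for $n=2,3$, gives
$$\langle V^n\rangle=O\big(1+\langle V^n\mathbf 1\{K>rS/16\}\rangle\big).$$
Since $V,K\le X$, it follows that $\langle V^2\rangle=O(1+J)$ and $\langle V^3\rangle=O(1+SJ)$.

While $X>0$, its drift is at most $\Lambda-1-r\lambda K$. The balance of $X^4$, together with $X^2\le S+X^3/\sqrt S$, gives
$$SJ=O\big(S+\langle X^3\rangle/\sqrt S\big).$$
Also
$$\langle X^3\rangle\le4\langle K^3\rangle+4\langle V^3\rangle=O(S^{3/2}J^{3/4}+1+SJ).$$
Therefore $J=O(1+J^{3/4}+J/\sqrt S)$, and so $J=O(1)$. Uniformly in $T$,
$$\langle K\rangle=O(\sqrt S),\qquad \langle P^2\rangle=O(1),\qquad \langle Q-K\rangle=O(1).\tag{11}$$

The scheme regenerates whenever the system has been empty for a time $\ell$. For fixed $S$, this happens within time $\ell+1$ with probability bounded below from states with bounded $Q$. By (11), the mean regeneration time is finite. Hence $\langle Q\rangle\to\Lambda\bar D$ as $T\to\infty$.

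*AoI.* The quantity $(P-1)^+$ increases only at hits and merges, by at most $2$. Each delivery completed with $P\ge2$ lowers it by $1$, so these deliveries are rare. Each update completed with $P\ge2$ is followed by such a delivery.

Completions have intensity at least $1$ when $P\ge2$, so $\langle\mathbf 1\{P\ge2\}\rangle=O(S^{-1/2})$. By (11) and Cauchy–Schwarz, $\langle P\rangle\le1+o(1)$.

A request is urgent from the later of its arrival and the generation of its version until it is delivered. The remaining part of its AoI is nonzero in two cases:

- For a hit, it is $\alpha_j$ plus the work $\eta$ of the version's update.
- For a merge during the item's own update, it is the elapsed part of that update.

Apart from the $\alpha_j$, these terms have mean at most $\lambda\,\mathbb E(\ell\eta+\eta^2/2)=o(1)$ per update. Thus
$$\Big[\sum{\rm AoI}_j\Big]\le1+\Big[\sum_{\rm hits}\alpha_j\Big]+o(1),\qquad \Big[\sum_{\rm hits}\alpha_j\Big]\le\frac{\lambda\nu\ell^2}2 .\tag{12}$$
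In particular, BA is regular, and $a\le c^2/(2r)+o(1)$.

*Optimality.* Under BA, $I>0$ only when $X=0$, and $W(0)=0$. So (10) and (11) give
$$\Big[\sum_{\rm hits}W(X)\Big]=\frac vr\langle u'+(\zeta-x)u\rangle+o(1).$$
For $\tau\le\ell$, at least $U(t,\tau)-N(t)$ items are closed and were last updated in $(t-\tau,t]$. Indeed, every other update in that interval was followed by a near arrival that reopened its item. By (9) and $\lambda\ell\langle N\rangle=o(1)$,
$$\Big[\sum_{\rm hits}(W(X)-\alpha_j)\Big]\ge\frac v{2r}\langle u^2\rangle-o(1).$$
Subtracting and using (7), we obtain
$$\Big[\sum_{\rm hits}\alpha_j\Big]\le\frac vr\big(\gamma(c)-c\langle x\rangle\big)+o(1).$$
By (11), $\langle x\rangle=d+o(1)$ for all large $T$. Now (12) gives $a+cd\le\gamma(c)+o(1)$. This proves part 1.

### 5.5 Strict AoI Requirements

Part 1 immediately gives $\liminf D^*(A)/L\ge G(a_0)$.

For the reverse inequality, take any subsequence of $S$. Pass to a further one on which the BA values $(a,d)$ converge to $(a_c,d_c)$ for every rational $c>0$. Then $d_c\ge0$ and $a_c+cd_c=\gamma(c)$. By (8) and (12), $0\le a_c\le c^2/(2r)$.

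Part 1 gives $G(a')\le d_c$ whenever $a_c\le a'$. Thus $G$ is finite on $(0,\infty)$. It is convex, and therefore continuous there.

Let $\mathcal C$ be the closure of the set of points that coordinatewise dominate a convex combination of the $(a_c,d_c)$. We claim that $(a',G(a'))\in\mathcal C$ for each $a'>0$.

Otherwise, nonnegative weights strictly separate this point from $\mathcal C$. Since $\mathcal C$ lies in the nonnegative quadrant, we may increase the weights slightly so that both are positive and have a rational ratio $c$. Then $a'+cG(a')<a_c+cd_c=\gamma(c)$, contradicting the definition of $G$.

A finite convex combination is realized by choosing one of the BA schemes at random at time zero. For $a'<a_0$, we thus obtain schemes that meet the AoI requirement for large $S$ and have $\limsup d$ at most $G(a')+\varepsilon$, for any $\varepsilon>0$. Letting $a'\uparrow a_0$ proves part 2. ∎

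## 6 Numerical Examples

The examples below follow from the theorems; no simulations are used.

### 6.1 Comparison with RSUC and ReA

Let $\Lambda h=1$, fix $A\ge3h$, and take the performance formulas of [1] as given. The AoI of RSUC exceeds $(S+3)/(2\nu)$.

For ReA with update probabilities $p_s$, the AoI formula implies $\sum_s(1-p_s)\le\Lambda A$. Under Zipf popularity, its spare bandwidth $\sum_s\lambda_s(1-p_s)/\nu$ is then $O(S^{\theta-1})$. Its latency formula therefore gives $\Omega(S^{1-\theta})$.

The table compares latencies for large $S$. The exponent $0.56$ is the one used in [1].

| Scheme | Uniform popularity | Zipf, $\theta=0.56$ |
|---|---|---|
| Update on every request | infinite | infinite |
| RSUC | AoI requirement not met | AoI requirement not met |
| ReA | $\Omega(S)$ | $\Omega(S^{0.44})$ |
| Optimum (Corollary 2) | $\Theta(S^{1/2})$ | $\Theta(S^{11/36})$ |

### 6.2 An Elementary Point of the Exact Trade-off

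Take uniform popularity, $R_{\rm UL}=R_{\rm DL}$ and $\zeta=0$. Then $r=1/2$, $v=3/4$ and $L=\sqrt{3S/2}$.

For $c=\sqrt2$, the positive eigenfunction in Lemma 2 is $\psi(z)=z$. Hence $p=1$ and $\gamma=1$. Theorem 3 becomes
$$\inf_{\rm schemes}\Big(\bar A+\sqrt{3/S}\;\bar D\Big)\longrightarrow\frac52\,h .$$
The limit is attained by BA with $u(x)=\sqrt2\,x/(x+\sqrt2)$. For the rates of 1000 items per second used in [1], the critical load is 500 requests per second and the limit is 5 ms.

## 7 Conclusions and Future Work

The AoI–latency region of the roadside cache of [1] has been determined within a constant factor for AoI requirements of at least $h$, uniformly in the catalog, popularity and load. At the critical load and a fixed AoI requirement of at least $3h$, the latency given by the ReA formulas can be improved by a power of $S$. The best power has been identified for Zipf exponents in $[0,1)\setminus\{1/2\}$. For uniform popularity, backlog-adaptive windows attain the exact limiting trade-off throughout the critical window.

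Two questions remain open here. One is whether the dependence on the link rate ratio can be removed from the constant-factor law. The other is the exact critical limit under nonuniform popularity.

## References

[1] S. Zhang, J. Li, H. Luo, J. Gao, L. Zhao, and X. Shen, "Low-latency and fresh content provision in information-centric vehicular networks," arXiv:2005.04358, 2020.

[2] S. Zhang, L. Wang, H. Luo, X. Ma, and S. Zhou, "AoI-delay tradeoff in mobile edge caching with freshness-aware content refreshing," arXiv:2002.05868, 2020.

[3] R. Li, C. Huang, X. Qin, and L. Yang, "AoI-delay tradeoff in mobile edge caching: A mixed-order drift-plus-penalty method," arXiv:2304.08781, 2023.

[4] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

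[6] S.-C. Niu, "Inequalities between arrival averages and time averages in stochastic processes arising from queueing theory," *Oper. Res.*, vol. 32, no. 4, 1984.

[7] A. R. Ward and P. W. Glynn, "A diffusion approximation for a Markovian queue with reneging," *Queueing Syst.*, vol. 43, 2003.

[8] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, no. 2, 2005.

[9] A. P. Ghosh and A. P. Weerasinghe, "Optimal buffer size and dynamic rate control for a queueing system with impatient customers in heavy traffic," *Stochastic Process. Appl.*, vol. 120, 2010.

[10] *NIST Digital Library of Mathematical Functions*, Chapter 12, "Parabolic cylinder functions."
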